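# Splines and minimax interpolation on nearly equidistant designs

Claude

*Autonomous unpublished manuscript*

## Abstract

On an equidistant grid, the spline of degree $2m-1$ interpolates stationary processes with $\mathbf E[f^{(m)}(x)]^2\le L$ almost as well as the minimax method. We study how much of this property survives on periodic designs whose steps differ by a factor of at most $1+\delta\le 2$. The supremum over such designs of the ratio of the spline risk to the minimax risk lies between $c(1+m\delta)/\log^5(2+m\delta)$ and $C(1+m\delta)$, with absolute constants $c,C>0$. Thus splines are nearly minimax uniformly over these designs exactly when $m\delta$ stays bounded. The same bounds hold for functions from the Sobolev ball observed on a randomly shifted design.

## 1. Introduction

Consider the problem of reconstructing a function $f$ on $\mathbb R$ from its values $Y_j=f(X_j)$, $j\in\mathbb Z$.

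For $X_j=jh$ and stationary processes with $\mathbf E[f^{(m)}(x)]^2\le L$, Golubev and Krymova [5, 6] found the minimax risk $\frac L2(h/\pi)^{2m}$. They observed numerically that the risk of the spline of degree $2m-1$ is only slightly larger, by a factor of about 1.35 for $m=2$. For $m=1$, the minimax risk on rectangular grids was computed in [15].

On irregular designs, splines are optimal in the worst case over the Sobolev ball [4]. They also admit error bounds with explicit constants [10], are stable for each fixed degree [11], and recover band-limited functions from suitable designs as the degree grows [8]. These results do not determine how their minimax efficiency for stationary processes depends on $m$, and we know of no earlier work on this question.

The aim of this paper is to find how far the near-optimality observed in [5] extends. For periodic designs with step ratio at most $1+\delta\le2$, we show that the spline loses at most a factor $C(1+m\delta)$. We then construct designs on which this loss is attained up to $\log^5(2+m\delta)$. In particular, steps that differ by at most one per cent can cost a factor $m^{1-o(1)}$ as $m\to\infty$.

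The reason is that the spline minimizes the $L_2$ norm of its error kernel, whereas the risk is governed by the peak of the kernel's Fourier transform. A small part of the kernel lying over a nearly equidistant stretch of the design creates a high peak. A better method places its kernel where the step varies, which spreads the error over many frequencies.

Below, $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the $L_2(\mathbb R)$ norm, and $\hat u(\omega)=\int u(y)e^{-i\omega y}dy$.

## 2. Splines and error kernels

Suppose that the steps $X_{j+1}-X_j$ are bounded away from zero and do not exceed $\pi\gamma$. Let
$$\mathcal N=\{u\in H^m(\mathbb R):\ u(X_j)=0\text{ for all }j\}.$$
For $u\in\mathcal N$, Wirtinger's inequality gives $\|u\|\le\gamma\|u'\|$. Since $\|u'\|\le\|u\|^{1-1/m}\|u^{(m)}\|^{1/m}$ and $|u(x)|^2\le\|u\|\|u'\|$, we obtain
$$\|u\|\le\gamma^m\|u^{(m)}\|,\qquad |u(x)|^2\le\gamma^{2m-1}\|u^{(m)}\|^2.\tag{1}$$
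Hence there is a unique $G_x\in\mathcal N$ with $u(x)=\int G_x^{(m)}u^{(m)}$ for all $u\in\mathcal N$. Put
$$\kappa_x=G_x^{(m)},\qquad \sigma^2(x)=\|\kappa_x\|^2=G_x(x)\le\gamma^{2m-1}.$$

The following estimate uses the method of Combes and Thomas [3].

**Lemma 1** *For every $x$,*
$$\int e^{|y-x|/(4m\gamma)}\kappa_x^2(y)\,dy\le20\,\sigma^2(x).$$

*Proof.* Take $x=0$ and $\beta=1/(8m\gamma)$. For complex $|z|\le\beta$, define on the complexification of $\mathcal N$ the form
$$\mathcal B_z(u,\varphi)=\int(\partial-z)^mu\,(\partial+z)^m\varphi=\frac1{2\pi}\int(\omega+iz)^{2m}\hat u(\omega)\hat\varphi(-\omega)\,d\omega .$$
Since $e^{1/4}<1.3$,
$$(|\omega|+\beta)^{2m}-\omega^{2m}\le0.3\,(\omega^{2m}+\gamma^{-2m}).$$
By (1), $|(\mathcal B_z-\mathcal B_0)(u,\varphi)|\le0.6\|u^{(m)}\|\|\varphi^{(m)}\|$. The Neumann series therefore gives a unique $u_z\in\mathcal N$ with $\mathcal B_z(u_z,\varphi)=\varphi(0)$ for all $\varphi\in\mathcal N$. It is holomorphic in $z$, and $\|u_z^{(m)}\|\le2.5\,\sigma(0)$.

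For imaginary $z$, substitution shows that $u_z(y)=e^{zy}G_0(y)$. By analytic continuation this holds for all $|z|\le\beta$. Thus
$$\|e^{zy}\kappa_0\|^2=\|(\partial-z)^mu_z\|^2\le1.6\,\|u_z^{(m)}\|^2\le10\,\sigma^2(0).$$
Add the inequalities for $z=\pm\beta$. ∎

We call $k\in L_1\cap L_2$ an *error kernel at $x$* if there are real weights with $\sum|a_j|<\infty$ such that
$$f(x)-\sum_ja_jf(X_j)=\int k(y)f^{(m)}(y)\,dy,\qquad f\in C_c^\infty .\tag{2}$$
This identity extends to $f\in H^m$ and to $f(y)=e^{i\omega y}$.

Let $K_j$ minimize $\|K^{(m)}\|$ over $K\in H^m$ with $K(X_l)=\mathbf 1\{l=j\}$. These are the fundamental splines of degree $2m-1$ (see [2]), and the spline interpolant is $\sum_jK_j(x)Y_j$. On the grid it is the method studied in [5, Theorem 4].

For $f\in C_c^\infty$ we have $f-\sum f(X_j)K_j\in\mathcal N$, and $K_j^{(m)}\perp\kappa_x$. So (2) holds with $a_j=K_j(x)$ and $k=\kappa_x$. Testing with a bump at $X_j$ and using Lemma 1 shows that $K_j(x)$ decays exponentially in $|x-X_j|$. Hence $\kappa_x$ is the error kernel of the spline.

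## 3. Minimax efficiency of splines

Let $\mathscr X(\delta)$ be the set of periodic designs, $X+T=X$, such that for some $h>0$
$$h\le X_{j+1}-X_j\le(1+\delta)h,\qquad j\in\mathbb Z.$$
Let $\mathscr F(m,L)$ be the class of centred stationary processes with $\mathbf E[f^{(m)}(x)]^2\le L$. The risk of a method $\bar f$ is
$$R(\bar f)=\sup_{f\in\mathscr F(m,L)}\frac1T\int_0^T\mathbf E[f(x)-\bar f(x,Y)]^2dx .$$
Write $r_X$ for its infimum over all measurable methods and $r_X^{spline}$ for the risk of the spline. For a linear method with error kernels $k_x$, the spectral representation gives
$$R(\bar f)=L\sup_\omega\frac1T\int_0^T|\hat k_x(\omega)|^2dx.\tag{3}$$

**Theorem 1** *For all $m\ge1$, $0\le\delta\le1$ and $X\in\mathscr X(\delta)$,*
$$r_X^{spline}\le C(1+m\delta)\,r_X .$$

*Proof.* Rescale so that $h=\pi$ and $\gamma=1+\delta$. Put
$$q(\omega)=\min\bigl\{|\gamma\omega|^{2m},\,1,\,|\omega|^{-\max(m,3)/2}\bigr\},\qquad F(\omega)=\frac{L\,q(\omega)}{\omega^{2m}\int q}.$$
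Then $\int q\le C(\delta+1/m)$, and the Gaussian process with covariance $\int e^{i\omega t}F(\omega)d\omega$ belongs to $\mathscr F(m,L)$. We show that for this process, every method and every $x\notin X$,
$$\mathbf E[f(x)-\bar f(x,Y)]^2\ge\frac{cL}{1+m\delta}\|\hat\kappa_x\|_\infty^2 .\tag{4}$$
Together with (3), this proves the theorem.

Translate so that $x=0$, and write $\kappa=\kappa_0$, $\sigma=\sigma(0)$. If $M(\omega)=1-\sum a_je^{i\omega X_j}$ is a finite sum and $u\in\mathcal N$, then $2\pi u(0)=\int\hat uM$. Hence
$$4\pi^2u(0)^2\le\int|M|^2F\cdot\int|\hat u|^2/F .$$
The first factor is the mean squared error of $\sum a_jY_j$, and the best predictor of a Gaussian process is a limit of such sums. So it suffices to find a nonzero $u\in\mathcal N$ with
$$\|\hat\kappa\|_\infty^2\int\frac{\omega^{2m}|\hat u|^2}{q}\le Cm\,u(0)^2.\tag{5}$$
Lemma 1 gives
$$\|\hat\kappa\|_\infty^2\le Cm\sigma^2,\qquad\|\hat\kappa'\|^2\le Cm^2\sigma^2.\tag{6}$$

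*The case $m\le2$.* Let $X_j$ be a node nearest to $0$ and let $d=|X_j|$. For $m=1$, the kernel of linear interpolation has $\|\kappa\|_1\le2d$. For $m=2$, every $u\in\mathcal N$ satisfies $|u(0)|\le d\|u'\|_\infty\le Cd\|u''\|$, so $\sigma\le Cd$. In both cases $\|\hat\kappa\|_\infty\le Cd$. Thus (5) holds for $u(y)=(y-X_j)\varphi(y)$, where $\varphi$ is a fixed smooth function supported in $(-\pi/2,\pi/2)$ with $\varphi(0)=1$.

*The case $m\ge3$.* Take $u=G_0$. By (6), we need $\int|\hat\kappa|^2/q\le C\sigma^2$. By (1), the range $|\omega|\le1$ contributes at most $4\pi\sigma^2$.

For the remaining range, put
$$M(\omega)=1-\sum K_j(0)e^{i\omega X_j}=(i\omega)^m\hat\kappa(-\omega).$$
Then $|M'|\le m|\omega|^{m-1}|\hat\kappa|+|\omega|^m|\hat\kappa'|$, and (6) yields
$$\int_{|\omega|\le1+1/m}|M'|^2\le Cm^2\sigma^2,\qquad\int_{-1}^1|M'|^2(1-|\omega|)\,d\omega\le Cm\sigma^2.\tag{7}$$

We now use a variant of Ingham's argument [7]. The function
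$$I(\omega)=\frac{\cos^2(\pi\omega/2)}{1-\omega^2}$$
is the Fourier transform of $\frac14|\sin y|\mathbf 1\{|y|\le\pi\}$, which vanishes at all differences $X_j-X_l$. Since $M'$ is an absolutely convergent sum of exponentials with frequencies $X_j$, it follows that $\int|M'|^2I=0$.

We have $I\le C(1-|\omega|)$ on $[-1,1]$ and $I\le0$ elsewhere. Also $-I\ge c/m$ for $1+1/m\le|\omega|\le2$. Hence (7) implies $\int_{-2}^2|M'|^2\le Cm^2\sigma^2$.

Ingham's inequalities [7] state that, for frequencies separated by at least $\pi$, the integral of $|\sum c_je^{i\omega X_j}|^2$ over any interval of length 4 lies between $c\sum|c_j|^2$ and $C\sum|c_j|^2$. So for $\omega\ge1$ we have $\int_1^\omega|M'|^2\le C\omega m^2\sigma^2$, and
$$|M(\omega)|^2\le2|M(1)|^2+2(\omega-1)\int_1^\omega|M'|^2\le Cm\sigma^2[1+m\omega(\omega-1)].$$
Therefore
$$\int_{|\omega|>1}\frac{|\hat\kappa|^2}q\le Cm\sigma^2\int_1^\infty\omega^{-3m/2}[1+m\omega(\omega-1)]\,d\omega\le C\sigma^2 .\qquad∎$$

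The main result is that Theorem 1 cannot be improved by more than a power of a logarithm.

**Theorem 2** *For all $m\ge1$ and $0\le\delta\le1$ there is $X\in\mathscr X(\delta)$ with*
$$r_X^{spline}\ge\frac{c\,(1+m\delta)}{\log^5(2+m\delta)}\,r_X .$$

The proof occupies Sections 4–6. Put $\varepsilon=c_0\delta$ and $N=m\varepsilon$, where $c_0$ is a sufficiently small absolute constant. Since $r_X^{spline}\ge r_X$, we may assume that $N$ exceeds a large absolute constant. Note that $m\ge N$.

## 4. An unfavourable design

Let $\eta_0(w)=\exp(-\cosh(w/3))$. In the strip $|\operatorname{Im}w|\le9/2$ it satisfies $|\eta_0(w)|\le\exp(-c\cosh(\operatorname{Re}w/3))$. For $\tau\in[N,2N]$, to be chosen below, define
$$\eta(w)=\sum_{j\in\mathbb Z}\eta_0(w-j\tau)=\sum_{n\ge0}\alpha_n\cos\lambda_nw,\qquad\lambda_n=2\pi n/\tau .$$
Then $|\eta|\le C$ in this strip. Shifting the contour in the Fourier integral of $\eta_0$ gives $|\alpha_n|\le C\tau^{-1}e^{-4\lambda_n}$. Put
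$$v(w)=1+\varepsilon\eta(w),\qquad\chi(w)=w+\varepsilon\Bigl(\alpha_0w+\sum_{n\ge1}\alpha_n\frac{\sin\lambda_nw}{\sinh\lambda_n}\Bigr).$$

The map $\chi$ is odd and real on $\mathbb R$, and $\chi'=1+O(\varepsilon)$ for $|\operatorname{Im}w|\le4$. Hence it is univalent there. By the contraction principle, the image of $|\operatorname{Im}w|<7/2$ contains $\Pi=\{|\operatorname{Im}z|\le3\}$. By construction, for real $s$,
$$\chi(s-i)=y(s)-iv(s),$$
where $y$ is real, $y'=1+O(\varepsilon)$ and $y''=O(\varepsilon)$.

Define an analytic function $S$ near $\Pi$ by
$$S'(\chi(w))=\frac i{v(w+i)} .$$
Then $\frac d{ds}S(\chi(s-i))=v'/v+iy'/v$. With a suitable additive constant we have, at $Z=\chi(s-i)$,
$$S(Z)=1+\log v+i\theta,\qquad S'(Z)=\frac iv,\qquad1-v^2S''(Z)=\frac{y'}{\chi'(s-i)},\tag{8}$$
where $\theta(s)=\int_0^sy'/v$. The third identity follows by differentiating the second and using $\chi'(s-i)=y'-iv'$.

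In $\Pi$ we have $S'=i+O(\varepsilon)$. Integrating vertically from $Z$ gives $\operatorname{Re}S(z)=-\operatorname{Im}z+O(\varepsilon)$. By Cauchy's estimates, the derivatives of $S$ of orders 2 to 4 are $O(\varepsilon)$ for $|\operatorname{Im}z|\le2$.

The design $X$ is the zero set in $\Pi$ of
$$P(z)=e^{mS(z)}+\overline{e^{mS(\bar z)}} .$$
Since $S'=i+O(\varepsilon)$,
$$|P(y-ir)e^{-mS(y-ir)}-1|\le e^{-mr},\qquad y\in\mathbb R,\quad0<r\le3.\tag{9}$$
So all the zeros are real. On $\mathbb R$ we have $P=2e^{m\operatorname{Re}S}\cos(m\operatorname{Im}S)$. Thus the zeros are simple, the steps are $\frac\pi m(1+O(\varepsilon))$, and we may take $\gamma=(1+C\varepsilon)/m$.

With $T=(1+\varepsilon\alpha_0)\tau$ we have $S(z+T)=S(z)+i\theta(\tau)$. The number $\theta(\tau)=\tau(1+O(\varepsilon))$ depends continuously on $\tau$. Choose $\tau$ so that $m\theta(\tau)\in2\pi\mathbb Z$. Then $X$ has period $T$, and $X\in\mathscr X(\delta)$ if $c_0$ is small.

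We also need to know where $P$ is large. For $x=\chi(\xi)$ with $\xi$ real,
$$S(x)=S(\chi(\xi-i))-\int_0^1\frac{\chi'(\xi-i+ir)}{v(\xi+ir)}\,dr .$$
The real part of $\int_0^1\chi'(\xi-i+ir)dr$ equals $v(\xi)$, and $1+\log v-v=O(\varepsilon^2)$. Hence
$$\operatorname{Re}S(x)=\varepsilon\int_0^1\operatorname{Re}\eta(\xi+ir)\,dr+O(\varepsilon^2).$$
Since $\eta_0(ir)\ge1/e$, there are absolute constants $0<c_1<C_1$ such that $\operatorname{Re}S(x)\ge\varepsilon/3$ for $|\xi|\le c_1$, and $\operatorname{Re}S(x)\le\varepsilon/6$ for $C_1\le|\xi|\le\tau/2$.

Put $J=\chi([-C_1,C_1])$ and $J'=[-T/2,T/2]\setminus J$. Then $\int_JP^2\ge ce^{2N/3}$ and $\int_{J'}P^2\le CNe^{N/3}$, so
$$\int_{J'}P^2\le\frac CN\int_JP^2 .\tag{10}$$

## 5. Asymptotics of error kernels

Fix a real point $x=\chi(\xi)\notin X$ and put
$$A(x)=\frac{P(x)}{4m^m\sqrt{\chi'(\xi)}},\qquad U(s)=\frac{i^me^{im\theta(s)}}{\sqrt{y'(s)}},$$
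$$b(w)=\frac1{\cosh\frac\pi4(w-\xi)},\qquad\ell(w)=\frac1{\sinh\frac\pi4(w-\xi)} .$$
Up to constants, $b$ and $\ell$ are the Szegő and Garabedian kernels of the strip $|\operatorname{Im}w|<1$ (see [1]). We use only the elementary identity
$$\ell(s-i)=i\,\overline{b(s-i)},\qquad s\in\mathbb R.\tag{11}$$
A similar use of extremal analytic functions underlies the asymptotic theory of orthogonal polynomials [14].

**Theorem 3** *Let $X$ be the design of Section 4. Let $H$ be analytic and bounded for $|\operatorname{Im}w|\le7/2$ and real on $\mathbb R$, with $H(\xi)=1$. Define*
$$\psi_H(y(s))=\operatorname{Re}\bigl[U(s)\,b(s-i)\,\overline{H(s-i)}\bigr].$$
*Then there is an error kernel $k_x^H$ at $x$ with*
$$\|k_x^H-A(x)\psi_H\|_{L_1}+\|k_x^H-A(x)\psi_H\|\le\frac Cm|A(x)|\sup|H|.\tag{12}$$
*The error kernel of the spline satisfies*
$$\|\kappa_x-A(x)\psi_1\|\le\frac Cm|A(x)|.\tag{13}$$

*Proof.* We use Laplace's method in the following form. Let $\Phi$ be complex-valued on an interval, with derivatives of orders 2 to 4 bounded by $C$. Let $t_0$ be at distance at least $c$ from the ends, with $\Phi'(t_0)=0$ and $\operatorname{Re}[\Phi(t)-\Phi(t_0)]\le-c(t-t_0)^2$. Then
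$$\int e^{m\Phi}g\,dt=e^{m\Phi(t_0)}\sqrt{\frac{2\pi}{-m\Phi''(t_0)}}\,\bigl[g(t_0)+O(\|g\|_{C^2}/m)\bigr].\tag{14}$$
Write $W(y)=e^{-|y-x|/2}\sup|H|$.

*Step 1: a measure on $X\cup\{x\}$.* Define $g$ and $Q$ in $\Pi$ by
$$g(\chi(w))=\frac{H(w)\ell(w)}{\sqrt{\chi'(w)}},\qquad Q=\frac gP .$$
The function $Q$ is real on $\mathbb R$, and its only singularities are simple poles in $X\cup\{x\}$. By the Sokhotski formula, $\mu=\pi^{-1}\operatorname{Im}Q(\cdot-i0)$ is the measure whose masses are the residues of $Q$. These are real and summable, and
$$\mu(\{x\})=\frac{4\sqrt{\chi'(\xi)}}{\pi P(x)}=\frac1{\pi m^mA(x)} .$$
For $0<r\le3$ we have $|g(y-ir)|\le CW(y)/r$. Hence (9) gives
$$|Q(y-ir)|\le Cr^{-2}W(y)\,e^{-m(r-C\varepsilon)}.\tag{15}$$

Expand $Q(z)$ by Taylor's formula around $z-2i$, with the remainder in integral form, and let $z$ approach the real axis from below. The bound (15) justifies the limit in distributions. We obtain $\mu=(-\partial)^mk+p$, where
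$$k(y)=\frac1\pi\operatorname{Im}\Bigl[\frac{(-i)^m}{(m-1)!}\int_0^2r^{m-1}Q(y-ir)\,dr\Bigr],$$
$$p(y)=\frac1\pi\operatorname{Im}\sum_{n<m}\frac{(2i)^n}{n!}Q^{(n)}(y-2i).$$
Cauchy's estimates on the unit circle around $y-2i$ give
$$|p(y)|\le C\,2^me^{-m(1-C\varepsilon)}W(y)\le C\,(0.8)^mW(y).$$

*Step 2: removing $p$.* In the identity $\int f\,d\mu=\int kf^{(m)}+\int pf$, substitute $f(t)=\sum K_j(t)f(X_j)+\int\kappa_tf^{(m)}$ into the last term. This shows that
$$k_x^H=\pi m^mA(x)\Bigl[k+\int p(t)\kappa_t\,dt\Bigr]$$
is an error kernel at $x$. By Lemma 1, the $L_1$ and $L_2$ norms of $\kappa_t$ are at most $C\gamma^{m-1/2}\le C\sqrt m\,(1.1/m)^m$. So the term containing $p$ contributes at most $C\sqrt m\,(0.88)^m|A(x)|\sup|H|$ to (12).

*Step 3: the main term.* Let $y=y(s)$ and $\Phi(r)=\log r-S(y-ir)$. By (8),
$$\Phi(v)=-1-i\theta,\qquad\Phi'(v)=0,\qquad-\Phi''(v)=\frac{y'}{v^2\chi'(s-i)} .$$
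Moreover, $\operatorname{Re}\Phi''\le-1/5$ on $[1/2,2]$.

By (15), the integral of $r^{m-1}Q(y-ir)$ over $[0,1/2]$ is $O(3^{-m}W(y))$. On $[1/2,2]$, (9) allows us to replace $P$ by $e^{mS}$ with relative error $O(e^{-m/2})$. Applying (14) with amplitude $g(y-ir)/r$, we get
$$\int_0^2r^{m-1}Q(y-ir)\,dr=e^{-m}\sqrt{\frac{2\pi}m}\Bigl[\frac{e^{-im\theta}}{\sqrt{y'}}H(s-i)\ell(s-i)+O\Bigl(\frac{W(y)}m\Bigr)\Bigr].$$
Stirling's formula and (11) now give $\pi m^mk=\psi_H+O(W/m)$. This proves (12).

*Step 4: the spline.* Take $H=1$ and define $B(\chi(w))=b(w)/\sqrt{\chi'(w)}$. This function is analytic and decays exponentially in $|\operatorname{Im}z|\le3/2$, so $u=PB\in\mathcal N$. At $y=y(s)$, Cauchy's formula reads
$$(e^{mS}B)^{(m)}(y)=\frac{m!\,i^m}{2\pi v^m}\int_{-\pi}^\pi e^{m\Phi(t)}B(y-ive^{it})\,dt,$$
where now $\Phi(t)=S(y-ive^{it})-it$. By (8),
$$\Phi(0)=1+\log v+i\theta,\qquad\Phi'(0)=0,\qquad-\Phi''(0)=\frac{y'}{\chi'(s-i)} .$$
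Since $\Phi''(t)=-e^{it}+O(\varepsilon)$, we have $\operatorname{Re}[\Phi(t)-\Phi(0)]=\cos t-1+O(\varepsilon t^2)\le-ct^2$. So (14) and Stirling's formula give
$$u^{(m)}=2\operatorname{Re}(e^{mS}B)^{(m)}=2m^m[\psi_1+O(W/m)].$$

By (12), $k_x^1$ therefore lies within $C|A(x)|/m$ of the space $\{u^{(m)}:u\in\mathcal N\}$. By (2), its orthogonal projection onto this space is $\kappa_x$. Hence $\|\kappa_x-k_x^1\|\le C|A(x)|/m$, and (13) follows. ∎

## 6. Comparison of the risks

We now complete the proof of Theorem 2. Put
$$\Sigma=\frac LT\int_JA^2(x)\,dx .$$

*The risk of the spline is large.* Define $s_0>0$ by $\cosh(s_0/3)=2\log N$. On $[s_0,s_0+1]$ we have $\eta=O(N^{-2})$, so
$$m(\theta-y)'=my'(1/v-1)=O(1/N).$$
Also $|b'/b|=\pi/4$ on the line $\operatorname{Im}w=-1$. Hence the argument of $U(s)b(s-i)e^{-imy(s)}$ varies by at most 1 on this interval. For $x\in J$, its modulus is at least
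$$ce^{-\pi s_0/4}\ge c(\log N)^{-3\pi/4}.$$

Let $\varphi$ be the symmetric triangular function of height 1 on $[y(s_0),y(s_0+1)]$, and integrate $\psi_1=\frac12(Ub+\overline{Ub})$ against $\varphi(y)e^{-imy}$. The first term contributes at least $c(\log N)^{-3\pi/4}$ in modulus. The second has phase $-m(\theta+y)$ and contributes $O(1/m)$ after integration by parts. By (13), for $x\in J$,
$$\Bigl|\frac1{2\pi}\int\hat\kappa_x(\omega)\hat\varphi(m-\omega)\,d\omega\Bigr|=\Bigl|\int\kappa_x\varphi\,e^{-imy}dy\Bigr|\ge c|A(x)|(\log N)^{-3\pi/4}.$$
The function $|\hat\varphi|/2\pi$ is a probability density that does not depend on $x$. Applying the Cauchy–Schwarz inequality, integrating over $J$ and using (3), we obtain
$$r_X^{spline}\ge c\,\Sigma\,(\log N)^{-3\pi/2}.\tag{16}$$

*Another method has small risk.* For $x\in J$, take
$$H(w)=\frac{(w^2+1)\,\eta_0^2(w)}{(\xi^2+1)\,\eta_0^2(\xi)} .$$
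Then $\sup|H|\le C$. This factor suppresses the kernel where its frequency is nearly constant, like the damping factors for oscillatory integrals in [12].

Regard $a=b(s-i)\overline{H(s-i)}/\sqrt{y'(s)}$ as a function of $y=y(s)$. Since $H(-i)=0$ and $2\cos(1/3)>1$,
$$|a|\le C\min(|s|,1)\,\eta_0(s),\qquad|da/dy|\le C\eta_0(s).$$
For every $\omega$, the phase $\phi=m\theta-\omega y$ satisfies
$$\Bigl|\frac{d^2\phi}{dy^2}\Bigr|=\frac{N|\eta'(s)|}{v^2y'}\ge cN|s|\,\eta_0(s),\qquad|s|\le\tau/4 .$$
Indeed, $|\eta_0'(s)|\ge|s|\eta_0(s)/9$. The function $\eta-\eta_0$ is even, and on this interval its second derivative is $o(\eta_0(\tau/4))$ as $\tau\to\infty$.

Van der Corput's lemma [13, Chapter VIII, §1.2] states that if $\phi$ is real and $|\phi''|\ge\lambda$ on an interval, then over that interval
$$\Bigl|\int e^{i\phi}a\Bigr|\le C\lambda^{-1/2}\Bigl(\sup|a|+\int|a'|\Bigr).$$
We split $\int e^{i\phi}a\,dy$ as follows.

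- The set $2^{-n-1}\le|s|\le2^{-n}$, $n\ge0$, contributes at most $CN^{-1/2}2^{-n/2}$.
- The set $n\le|s|\le\min(n+1,\tau/4)$, $n\ge1$, contributes at most $CN^{-1/2}\eta_0(n)^{0.3}$, because $\eta_0(n+1)\ge\eta_0(n)^{1.4}$.
- On $|s|>\tau/4$, the integral of $|a|$ is at most $C/N$.

Summing gives $\|\hat\psi_H\|_\infty\le CN^{-1/2}$. By (12),
$$\|\hat k_x^H\|_\infty^2\le CA^2(x)/N,\qquad x\in J.$$

Use the method with these kernels on $J+T\mathbb Z$, extended periodically, and use the spline elsewhere. By (13) and Lemma 1, $\|\hat\kappa_x\|_\infty\le C|A(x)|$ for every $x$. Thus (3) and (10) show that the resulting linear method $\bar f_*$ satisfies
$$r_X\le R(\bar f_*)\le C\,\Sigma/N.\tag{17}$$
Since $3\pi/2<5$ and $N=c_0m\delta$, Theorem 2 follows from (16) and (17). ∎

## 7. Interpolation of functions from the Sobolev ball

As in [5, Section 7], let $\mathscr W_V^m(L)$ consist of the functions $f\in H^m(\mathbb R)$ supported in $[0,V]$ with $\|f^{(m)}\|^2\le LV$. We observe $f$ on $X+\zeta$, where the shift $\zeta$ is known and uniformly distributed over a period of $X$. Define
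$$\rho_X=\limsup_{V\to\infty}\ \inf_{\bar f}\ \sup_{f\in\mathscr W_V^m(L)}\mathbf E_\zeta\frac1V\int_0^V[f(x)-\bar f(x)]^2dx ,$$
and let $\rho_X^{spline}$ be the corresponding risk of the spline.

**Theorem 4** *For $m\ge1$ and $0\le\delta\le1$, Theorems 1 and 2 remain true with $\rho_X,\rho_X^{spline}$ in place of $r_X,r_X^{spline}$.*

*Proof.* For a periodic linear method, Plancherel's theorem gives
$$\mathbf E_\zeta\|f-\bar f\|^2=\frac1{2\pi}\int\omega^{2m}|\hat f(\omega)|^2\Bigl[\frac1T\int_0^T|\hat k_t(\omega)|^2dt\Bigr]d\omega .$$
By (3), its risk on the ball is at most $R(\bar f)$.

For the spline this bound is attained in the limit. Let $\varphi_V$ be a smooth cutoff supported in $[0,V]$ and equal to 1 on $[1,V-1]$, with derivatives bounded uniformly in $V$. For $\omega\ne0$, take
$$f(x)=(\sqrt{2L}+o(1))\,\omega^{-m}\varphi_V(x)\cos\omega x,$$
normalized to lie in the ball. By Lemma 1, the cutoff changes the integrated squared error by $O(1)$ as $V\to\infty$. Taking the supremum over $\omega$ gives $\rho_X^{spline}=r_X^{spline}$. So (16) and (17) yield the analogue of Theorem 2.

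For the analogue of Theorem 1 we use Pinsker's method [9], as in [5]. Let $f_0$ be the Gaussian process with the spectral density $F/2$ from Section 3, and take $\varphi_Vf_0$ as a prior. Then $\mathbf E\|(\varphi_Vf_0)^{(m)}\|^2=LV/2+O(1)$.

The spectral densities of $f_0,\dots,f_0^{(m)}$ are bounded, so the covariance operator of $(\varphi_Vf_0)^{(m)}$ is bounded uniformly in $V$. By Gaussian concentration, the prior leaves the ball with probability exponentially small in $V$.

The ball is closed and convex in $L_2$, and its $L_2$ radius is polynomial in $V$. We may project any estimator onto it, after which the exceptional event contributes $o(1)$ to the Bayes risk. Applying (4) for each $\zeta$ and $x\in[1,V-1]$ gives $\rho_X\ge c\,r_X^{spline}/(1+m\delta)$. ∎

## 8. Conclusion

Over periodic designs with step ratio at most $1+\delta\le2$, the worst loss of the spline of degree $2m-1$ is of order $1+m\delta$, up to a factor $\log^5(2+m\delta)$. The near-optimality found by Golubev and Krymova therefore extends uniformly to relative step variations of order $1/m$, and no further.

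The logarithmic gap remains open, and designs with unbounded step ratios are not covered. The constants have not been evaluated, so the lower bound gives no numerical information about low-degree splines.
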